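# Population-level reinforcement learning in potential games without separation of timescales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leslie and Collins proved that a population which learns action values from observed rewards approaches the set of Nash distributions in several classes of games, provided that the ratio of the strategy learning rate to the value learning rate tends to zero. We show that this separation of timescales is unnecessary in potential games under Boltzmann smoothing. Let the payoffs lie in $[-1,1]$ and let the temperature be $\tau\le1$. If the ratio has a limit no greater than $c\tau^2$, where $c>0$ depends only on the number of actions, then the population converges almost surely to a single Nash distribution. No assumption is made on the equilibria, and every partnership game is covered. The order $\tau^2$ is optimal over potential games with three or more actions. Within partnership games, we show that convergence can fail at a ratio of order $\tau$.

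*Key words:* potential games, population-level reinforcement learning, stochastic approximation, single timescale

## 1 Introduction

Convergence proofs for reinforcement learning in games commonly suppose that action values are learned infinitely faster than strategies change. Leslie and Collins (2002, Theorem 4) use this assumption to show that a population approaches the set of Nash distributions in four classes of games, one of which is the partnership games with isolated Nash distributions. We ask how fast the values really have to be learned.

The difficulty is that the value of an action is revised only when the action is played. Under Boltzmann smoothing at temperature $\tau$, an action may be played with probability exponentially small in $1/\tau$. An argument which needs every value to be accurate therefore needs an exponentially small ratio of learning rates.

We strengthen the partnership case of the theorem, for Boltzmann smoothing, by an argument which tolerates inaccurate values. For payoffs in $[-1,1]$ and $\tau\le1$, the ratio may converge to any number in $[0,c\tau^2]$, where $c$ depends only on the number of actions. The game may be any potential game, isolation need not be assumed, and the population converges to a single point. Over potential games with at least three actions, the order $\tau^2$ cannot be improved. We do not treat other smoothing functions or the other three classes.

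### 1.1 Framework

A single population plays a symmetric game with $m$ actions and payoff matrix $A$, scaled so that $|A_{ab}|\le1$. A population state is a point $x$ of the simplex $\Delta$, and $Ax$ is the vector of expected rewards in that state. We write $\|\cdot\|$ for the $\ell^1$ norm and $H(x)=-\sum_a x_a\log x_a$ for the entropy.

We call $A$ a *potential game* if there is a smooth function $P$ such that
$$\xi\cdot Ax=\xi\cdot\nabla P(x)\qquad\text{whenever } x\in\Delta \text{ and } \textstyle\sum_a\xi_a=0 .$$
Partnership games, for which $A=A^T$, have the potential $x\cdot Ax/2$. The class also contains all games of the form $A_{ab}=B_{ab}+c_b$ with $B$ symmetric, and hence all games with two actions.

Section 2 describes the algorithm and the differential equation which it follows. Section 3 constructs a Lyapunov function for this equation and proves convergence. Section 4 gives two games in which convergence fails at larger ratios.

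### 1.2 Related work

The two-timescales method is due to Borkar (1997). Leslie and Collins (2003) apply it to individual learners in partnership games, and Perkins et al. (2014) to potential games with continuous actions. Donmez et al. (2026) treat identical-interest stochastic games using three timescales. In all of these the ratio of learning rates tends to zero. The Lyapunov function $P+\tau H$ of the smooth best response dynamics, which is our starting point, can be found in Hofbauer and Sandholm (2002).

The closest result with a constant ratio is that of Chen et al. (2024), who study the two-player form of the same algorithm in zero-sum games. For convergence to the Nash distribution they require a ratio of order $\tau e^{-6/\tau}$. They also give finite-sample bounds, which we do not. Like them, we combine a Lyapunov function for the strategies with a penalty on the error in the values.

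Polynomial dependence on $\tau$ has been obtained in zero-sum games by changing the algorithm. Chen et al. (2024) add uniform exploration. Faizal et al. (2024) use a ratio of order $\tau^3$ after dividing each value update by the probability of the action played, a device of Leslie and Collins (2005). Coucheney et al. (2015) use such weights in potential games. Cominetti et al. (2010) analyse unweighted updates with immediate strategy adjustment, and obtain convergence at high temperature. We know of no earlier result for the present algorithm in potential games which allows a ratio polynomial in $\tau$.

Fox and Shamma (2013) and Park et al. (2019) use passivity to study populations whose payoffs all lag at a common rate. Our Lemma 5 is an inequality of the same general kind, for lags which depend on the population state. Goll et al. (2025) describe the metastable phases that rare updates can cause in Boltzmann Q-learning.

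## 2 A single-timescale algorithm

The process is that of Leslie and Collins (2002). At stage $n$ the population has state $\pi_n\in\Delta$ and value estimates $Q_n\in\mathbb R^m$. Two actions $a,b$ are drawn independently from $\pi_n$, and
$$
\begin{aligned}
Q_{n+1}&=Q_n+\lambda_n\big[e_a\{A_{ab}-Q_n(a)\}+e_b\{A_{ba}-Q_n(b)\}\big],\\
\pi_{n+1}&=\pi_n+\mu_n\{\beta(Q_n)-\pi_n\}.
\end{aligned}\tag{1}
$$
Here $e_a$ is the $a$th unit vector, and
$$\beta_a(q)=e^{(q_a-L(q))/\tau},\qquad L(q)=\tau\log\sum_b e^{q_b/\tau}.$$
We take $0<\tau\le1$, since a higher temperature reduces to $\tau=1$ on dividing $A$ and $Q$ by $\tau$. A *Nash distribution* is a solution of $x=\beta(Ax)$.

The initial state is arbitrary. The learning rates $\lambda_n,\mu_n\in(0,1]$ are deterministic and satisfy
$$\sum_n\mu_n=\infty,\qquad \sum_n\lambda_n^2<\infty,\qquad \mu_n/\lambda_n\to\rho\in[0,\infty).\tag{2}$$
The two-timescales case is $\rho=0$. We use the following results from Benaïm (1999, Section 4, Theorem 5.7 and Proposition 6.4).

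**Theorem 1 (Benaïm)** *Consider a bounded process*
$$z_{n+1}=z_n+\mu_n\{F(z_n)+U_{n+1}+o(1)\},$$
*where $F$ is smooth, the $U_n$ are bounded martingale differences, $\sum\mu_n=\infty$ and $\sum\mu_n^2<\infty$. Almost surely its limit set $\Gamma$ is compact, connected, invariant and internally chain transitive for $\dot z=F(z)$.*

*Suppose also that a continuous function on $\Gamma$ increases strictly along every non-constant orbit in $\Gamma$, and takes finitely many values at rest points. Then $\Gamma$ consists of rest points.*

Once $\lambda_n\le1/2$, each $Q_{n+1}(a)$ is a convex combination of $Q_n(a)$ and a payoff, so the process (1) is bounded. The conditional mean of $Q_{n+1}(a)-Q_n(a)$ is $2\lambda_n\pi_n(a)\{(A\pi_n)_a-Q_n(a)\}$. For $\rho>0$, Theorem 1 therefore applies with
$$\dot x=\beta(q)-x,\qquad \varepsilon\dot q_a=x_a(u_a-q_a),\tag{3}$$
where $u=Ax$ and $\varepsilon=\rho/2$. The rest points are the pairs $(x,Ax)$ with $x$ a Nash distribution.

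Under Boltzmann smoothing these rest points are always isolated. This is a direct consequence of a theorem of Ax (1971).

**Theorem 2 (Ax)** *Let $k\ge1$, and let $f_1,\dots,f_k\in\mathbb C[[t]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

**Lemma 3** *For every $A$ and $\tau$ there are finitely many Nash distributions.*

**Proof** The Nash distributions form a compact real analytic subset of the interior of $\Delta$. If this set is infinite it has a non-isolated point. By the curve selection lemma (Łojasiewicz, 1965), it then contains a non-constant analytic arc $x(t)$. Put
$$f_a(t)=\log\frac{x_a(t)}{x_m(t)}-\log\frac{x_a(0)}{x_m(0)}.$$
These functions are not all zero. Choose from them a basis of their span over $\mathbb Q$, of size $k\ge1$, and let $\mathbb K$ be the field generated over $\mathbb C$ by the exponentials of the basis elements.

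Every $e^{f_a}$ is algebraic over $\mathbb K$, and hence so is every $x_a$. The Nash condition says that $f_a$ differs by a constant from $\{(Ax)_a-(Ax)_m\}/\tau$, so every $f_a$ is algebraic over $\mathbb K$ as well. Since $\mathbb K$ has transcendence degree at most $k$, this contradicts Theorem 2. ∎

## 3 Smooth best response dynamics with lagged values

In the next two lemmas $u(t)$ is any continuously differentiable function with
$$|u_a|\le1,\qquad|\dot u_a|\le\ell,$$
where $\ell\ge1$. The pair $(x,q)$ is a bounded solution of (3), defined for all $t\in\mathbb R$, with $x(t)\in\Delta$. The letter $C$ denotes positive constants which depend only on $m$ and $\ell$.

Since $x(t)=\int_0^\infty e^{-s}\beta(q(t-s))\,ds$, each $x_a$ is bounded away from zero. Thus $q_a$ is an average of past values of $u_a$, and $|q_a|\le1$. We write $y=q-u$ for the error in the values.

An underestimated value can rise very quickly when its action comes into use. We first show that no value can fall quickly.

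**Lemma 4** *If $\varepsilon\le\tau^2/(4em^2\ell)$, then $\dot q_a\ge-C$ for every action and at all times.*

**Proof** We begin by limiting the fall of $L=L(q)$. Put
$$M=\max_a q_a,\qquad N=\max_a\min(q_a,u_a).$$
Since $q_a$ increases whenever $q_a<u_a$, we have $\dot N\ge-\ell$ almost everywhere.

Call the first action with $q_a=M$ the leader. The leader has $\beta_a\ge1/m$. If $M-N>\tau$ it also has $y_a>\tau$, so at almost all such times
$$\dot M\le-\tau x_a/\varepsilon\le0,\qquad a\text{ the leader}.\tag{4}$$

Suppose that $M-N>\tau$ throughout an interval of length $\tau$. Let $T_a(t)$ be the time for which $a$ has led since the interval began. The first equation of (3) gives $x_a(t)\ge T_a(t)/(em)$. The integral of the leader's share over the interval is therefore at least
$$\sum_a\int\frac{T_a}{em}\,dT_a\ge\frac{\tau^2}{2em^2}.$$
By (4), $M$ falls by at least $2\ell\tau$ over the interval, so $M-N$ falls by at least $\ell\tau$.

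Since $M-N$ is bounded, every maximal interval on which $M-N>\tau$ must have a finite left endpoint. On such an interval $M-N$ grows at rate at most $\ell$, and it decreases over each period of length $\tau$. Hence $M-N\le(1+\ell)\tau$ at all times. As $N\le M\le L\le M+\tau\log m$, we obtain
$$L(t)\ge L(s)-\ell(t-s)-C\tau\qquad\text{for } s\le t.\tag{5}$$

Now suppose that $\dot q_a(t)<-2\ell$. Because $q_a$ is bounded, there is a last time $s<t$ at which $\dot q_a(s)=-2\ell$. On $[s,t]$ we have $y_a>0$ and $\dot y_a\le-\ell$. Thus $y_a(t)\le y_a(s)$ and $t-s\le y_a(s)/\ell$. By (5),
$$\beta_a(t')\le C\beta_a(s)e^{-\ell(t'-s)/\tau}\qquad\text{for } s\le t'\le t .$$
With $h=\min\{\tau,y_a(s)\}/\ell$, it follows that
$$x_a(t)\le x_a(s)+Ch\beta_a(s).$$

Wherever $y_a>0$ we have $\dot y_a\le\ell$, so $y_a\ge0$ on $[s-h,s]$. On that interval $q_a\ge q_a(s)$, while (5) gives $L\le L(s)+C\tau$. Hence $\beta_a\ge\beta_a(s)/C$ there, and $x_a(s)\ge h\beta_a(s)/C$.

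The two estimates give $x_a(t)\le Cx_a(s)$. Therefore
$$-\dot q_a(t)=\frac{x_a(t)y_a(t)}{\varepsilon}\le C\,\frac{x_a(s)y_a(s)}{\varepsilon}=2\ell C.\qquad∎$$

We next add two corrections to the entropy. Write $r_a=\beta_a(q)/x_a$, and define
$$W=\tau H(x)-\varepsilon\tau\sum_a(r_a-1-\log r_a)-\frac{C_1}{\tau}\sum_a x_a^3y_a^2 .$$

**Lemma 5** *Under the hypothesis of Lemma 4, there is a constant $C_1$, depending only on $m$ and $\ell$, for which*
$$\dot x\cdot u+\dot W\ \ge\ \tau\|\dot x\|^2+\frac\varepsilon\tau\sum_a(x_a\dot q_a)^2-\frac{C\varepsilon}{\tau}\Big(\|\dot x\|^2+\max_a\dot u_a^2\Big).\tag{6}$$

**Proof** We have $\dot x_a/x_a=r_a-1$ and $q_a=\tau\log r_a+\tau\log x_a+L$. Since $\sum_a\dot x_a=0$, equation (3) gives
$$\dot x\cdot u+\tau\dot H=\tau\sum_a(\beta_a-x_a)\log r_a+\varepsilon\sum_a(r_a-1)\dot q_a .$$
The first sum on the right is the symmetrised relative entropy of $\beta$ and $x$. By Pinsker's inequality it is at least $\|\dot x\|^2$.

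In the second sum substitute $\dot q_a=\tau\dot r_a/r_a+\tau(r_a-1)+\dot L$. With $\sigma=\sum_a(r_a-1)$, this yields
$$\dot x\cdot u+\frac d{dt}\Big[\tau H-\varepsilon\tau\sum_a(r_a-1-\log r_a)\Big]\ge\tau\|\dot x\|^2+\varepsilon\tau\sum_a(r_a-1)^2+\varepsilon\sigma\dot L.\tag{7}$$

Only the last term can be negative. Note that $\dot L=\beta\cdot\dot q$. If $\sigma\le0$, then every $r_a\le m$, so $|\dot L|\le m\sum_a x_a|\dot q_a|$. If $\sigma>0$, we use $\beta_a\le x_a+|\dot x_a|$ and Lemma 4 to obtain
$$-\dot L\le\sum_a\beta_a\max(-\dot q_a,0)\le\sum_a x_a|\dot q_a|+C\|\dot x\|.$$
In both cases
$$\sigma\dot L\ge-C|\sigma|\Big(\|\dot x\|+\sum_a x_a|\dot q_a|\Big).$$
Since $\sum_a(r_a-1)^2\ge\sigma^2/m$, completing the square in $|\sigma|$ gives a constant $C_0$ with
$$\varepsilon\tau\sum_a(r_a-1)^2+\varepsilon\sigma\dot L\ge-\frac{C_0\varepsilon}{\tau}\Big(\|\dot x\|^2+\sum_a(x_a\dot q_a)^2\Big).\tag{8}$$

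Finally, $x_ay_a=-\varepsilon\dot q_a$ and $|y_a|\le2$, so
$$
\begin{aligned}
\frac d{dt}(x_a^3y_a^2)&=-2\varepsilon(x_a\dot q_a)^2-\varepsilon x_a\dot q_a(3\dot x_ay_a-2x_a\dot u_a)\\
&\le-\varepsilon(x_a\dot q_a)^2+C\varepsilon(\dot x_a^2+\dot u_a^2).
\end{aligned}
$$
Together with (7) and (8), this proves (6) with $C_1=C_0+1$. ∎

None of the constants involves the smallest population share. We can now prove the main result.

**Theorem 6** *For each $m$ there is a constant $c>0$ with the following property. Let $A$ be a potential game with $m$ actions and payoffs in $[-1,1]$, let $0<\tau\le1$, and suppose that (2) holds with*
$$\rho\le c\,\tau^2 .$$
*Then almost surely there is a Nash distribution $\pi^*$ such that $\pi_n\to\pi^*$ and $Q_n\to A\pi^*$.*

**Proof** Suppose first that $\rho>0$, and let $\Gamma$ be the limit set of $(\pi_n,Q_n)$. Each point of $\Gamma$ lies on a bounded solution of (3) defined for all time. Along it $|\dot u_a|\le\|\dot x\|\le2$, so Lemmas 4 and 5 apply with $\ell=2$ when $c$ is small.

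The function $P+W$ is continuous on $\Gamma$, and $\dot P=\dot x\cdot u$. Reducing $c$ if necessary, (6) gives
$$\frac d{dt}(P+W)\ge\frac\tau2\|\dot x\|^2+\frac\varepsilon\tau\sum_a(x_a\dot q_a)^2 .$$
The right side vanishes only at rest points, and by Lemma 3 there are finitely many of these. Theorem 1 shows that $\Gamma$ consists of rest points. Being connected, it is a single point.

If $\rho=0$, then $\|Q_n-A\pi_n\|\to0$ by Leslie and Collins (2002, Theorem 2). Theorem 1 then applies to $\pi_n$ with $F(x)=\beta(Ax)-x$. The function $P+\tau H$ increases strictly along the non-constant interior orbits of this field, and the same conclusion follows. ∎

The argument also covers individual learners. Suppose that each player $i$ in a finite game draws an action independently from $\pi^i_n$. She moves the value of that action a fraction $\lambda_n$ of the way towards her own reward, and updates $\pi_n^i$ as in (1).

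**Corollary 7** *Consider a finite exact potential game (Monderer and Shapley, 1996) with payoffs in $[-1,1]$, and let $0<\tau\le1$. Suppose that (2) holds with $0<\rho\le c\tau^2$, for a suitable $c>0$ depending only on the numbers of players and actions. Then the strategy profile converges almost surely to a Nash distribution.*

**Proof** Let there be $k$ players. Each player's variables follow (3) with $\varepsilon=\rho$, where $u^i$ is her vector of expected rewards. We have $|\dot u^i_a|\le\sum_j\|\dot x^j\|\le2k$. The multilinear extension $P$ of the potential satisfies $\dot P=\sum_i\dot x^i\cdot u^i$.

Summing (6) over the players shows, for small $c$, that $P+\sum_iW^i$ increases strictly along non-constant orbits in the limit set. The proof of Lemma 3 applies to the log-ratios of all players together, since the $u^i$ are polynomials. Theorem 1 completes the proof. ∎

## 4 Two examples

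We say that *convergence fails at ratio $\rho$* if there is a non-empty open set of initial states with the following property. Whenever $\mu_n=\rho\lambda_n$, (2) holds and $\sum\lambda_n^2$ is small enough, there is probability at least $1/2$ that the distance from $\pi_n$ to the set of Nash distributions does not tend to zero. For instance, one may take $\lambda_n=1/(n+n_0)$ with $n_0$ large.

**Lemma 8** *Let $\varphi$ be the flow of (3), with $u=Ax$ and $\varepsilon=\rho/2$. Suppose that a non-empty compact set $K\subset\Delta\times\mathbb R^m$ contains no rest point, and that $\varphi_T(K)\subset\operatorname{int}K$ for some $T>0$. Then convergence fails at ratio $\rho$.*

**Proof** Start in $\operatorname{int}K$, and let $Z(t)$ interpolate $(\pi_n,Q_n)$ linearly with time steps $\mu_n$. Write $\Lambda=(\sum\lambda_n^2)^{1/2}$. By Doob's inequality, with probability at least $1/2$ all partial sums of the martingale terms in (1) are $O(\Lambda)$.

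On this event, Gronwall's inequality gives $\|Z(t+T)-\varphi_T(Z(t))\|=O(\Lambda)$, uniformly in $t$. For small $\Lambda$, induction shows that $Z(jT)\in K$ for all $j$. Hence the limit set $\Gamma$ meets $K$.

If $\pi_n$ approached the finite set of Nash distributions, then $x$ would be constant on the connected set $\Gamma$. Invariance and boundedness would force $q=Ax$ on $\Gamma$. Thus $\Gamma$ would be a rest point, which is impossible. ∎

The first example shows that Theorem 6 has the correct order. In it, a shift between two common actions lowers all rewards. The lagging value of a rare third action then makes that action look attractive, and its growth reinforces the shift.

**Theorem 9** *There is an absolute constant $C_2$ such that, for each $m\ge3$ and all sufficiently small $\tau$, convergence fails at ratio $C_2\tau^2$ in some potential game with $m$ actions and payoffs in $[-1,1]$. The game depends on $\tau$.*

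**Proof** Consider first the planar system
$$\dot s=e^{p+s}-s/4,\qquad\dot p=-\tfrac14e^{p+s}(p+s).\tag{9}$$
Its only rest point is $(s,p)=(4,-4)$. The Jacobian there has trace $1/2$ and determinant $1/16$, so this point is a source. The field points strictly inwards on each side of the polygon
$$0\le s\le5e^5,\qquad p+s\le5,\qquad p\ge-5e^5-1 .$$
Remove a small open ellipse about the source, chosen so that the field points strictly out of it. We are left with a compact set $K_0$ on which the field does not vanish, and on whose boundary it points strictly inwards.

We now embed (9) in (3). Let $\alpha>0$ be a small constant, and put $z=x_1-x_2$ and $b=\tau\log(4\tau^3/\alpha)$. Define
$$P(x)=\alpha zx_3+bx_3+\frac\tau2\Big(1-\frac\tau4\Big)z^2-\frac12\sum_{a\ge4}x_a,\qquad u_a=\frac{\partial P}{\partial x_a}-\frac z2 .$$
The map $u$ is affine, so it equals $Ax$ on $\Delta$ for some matrix $A$. This game has potential $P$, and its payoffs lie in $[-1,1]$ when $\alpha$ and $\tau$ are small.

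Take $\varepsilon=8\tau^2/\alpha$, and introduce coordinates by
$$z=2\tau s,\qquad x_3=2\tau^3Y/\alpha,\qquad q_3=b+\tau p,\qquad q_a=u_a+\tau^3\eta_a\quad(a=1,2).$$
For a constant $0<\nu<\min_{K_0}e^{p+s}$, let $K$ be the set on which
$$(s,p)\in K_0,\qquad|Y-e^{p+s}|\le\nu,\qquad|\eta_1|,|\eta_2|\le\nu,$$
and on which $-1\le q_a\le-1/4$ and $e^{-2/\tau}\le x_a\le\tau$ for all $a\ge4$.

Below, the constants in $O(\cdot)$ may depend on $\alpha$ and $m$. On $K$ we have $x_1,x_2=1/2+O(\tau)$, and
$$\frac{q_1-q_2}{2\tau}=z+2\tau^2\Big(Y-\frac s4+\frac{\eta_1-\eta_2}4\Big),\qquad\beta_3=\frac{2\tau^3}{\alpha}e^{p+s}\{1+O(\tau)\}.$$
Moreover $\beta_1-\beta_2=\{1-O(\tau^3)\}\tanh\{(q_1-q_2)/2\tau\}$. Equation (3) therefore becomes
$$
\begin{aligned}
\dot s/\tau&=Y-s/4+(\eta_1-\eta_2)/4+O(\tau),\\
\dot p/\tau&=-\tfrac14Y(p+s-2\alpha s),\\
\dot Y&=e^{p+s}-Y+O(\tau),\\
\varepsilon\dot\eta_a&=-\eta_a/2+O(\tau).
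\end{aligned}
$$
The last line uses $\dot u_1,\dot u_2=O(\tau^2)$, which follows from the first and third.

Choose $\nu$ and $\alpha$ small, depending only on $K_0$, and then take $\tau$ small. The first two lines are uniformly close to (9). So $(\dot s,\dot p)$ does not vanish on $K$, and it points strictly inwards on the boundary of $K_0$.

Since $\dot s,\dot p=O(\tau)$, the last two lines show that the field points strictly inwards where $|Y-e^{p+s}|=\nu$ or $|\eta_a|=\nu$. The same holds for the constraints with $a\ge4$, because for those actions $u_a=-1/2+O(\tau)$ and $e^{-2/\tau}<\beta_a<\tau$. Lemma 8 now applies, with $C_2=16/\alpha$. ∎

This game is not a partnership game. The second example shows that the admissible ratio must shrink with the temperature even in a fixed partnership game with a unique Nash distribution.

**Theorem 10** *There are a partnership game with three actions and payoffs in $[-1,1]$, and a constant $C_3$, such that convergence fails at ratio $C_3\tau$ for all sufficiently small $\tau$. The game has a unique Nash distribution at every temperature.*

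**Proof** We rescale (3) to obtain a perturbation of a Hamiltonian system, and show that one of its periodic orbits becomes attracting.

*The game.* For small $\theta>0$ let $p=(1+\theta,1-\theta,1)/3$ and $D=\operatorname{diag}(p)$. Let $A$ be symmetric, with
$$A_{13}=A_{23}=\tfrac14,\qquad A_{12}=\tfrac14(1+\theta),$$
and with its diagonal determined by $Ap=0$. At $\theta=0$ the diagonal entries are $-1/2$, and $A=-\frac34I$ on the plane $V=\{\xi:\sum_a\xi_a=0\}$. So for small $\theta$ the payoffs lie in $[-1,1]$ and $A$ is negative definite on $V$. Then $P+\tau H$ is strictly concave on $\Delta$, and the Nash distribution is unique.

Let $\varepsilon=k\tau$ and $\delta=\sqrt{12/k}$. Put $x=p+\tau\xi$ and $v=\delta DA\xi$, noting that $DA$ maps $V$ isomorphically onto itself. Measure $q$ in units of $\tau$ and time in units of $\tau\sqrt{12k}$. Up to smooth terms of order $\tau$, (3) becomes
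$$\dot q=v-\delta Dq,\qquad\dot v=12DA\{\beta(q)-p\},\tag{10}$$
where $\beta$ and $L$ now have temperature one.

On $V$ write $12DA=-S+3\gamma R$, where $S$ is symmetric and $R$ is a rotation through a right angle. For $e=e_1-e_2$ and $f=e_2-e_3$ we have
$$12(e\cdot DAf-f\cdot DAe)=2\theta^2\ne0,$$
so we can orient $R$ to make $\gamma>0$. As $\theta\to0$, we have $S\to3I$ and $\gamma\to0$, and $p$ tends to the uniform distribution.

We regard $S,p,\gamma$ as independent parameters and set $\delta=3\kappa\gamma$, with $\kappa>0$ to be chosen. When $\gamma=0$, (10) conserves both
$$E=\tfrac12v\cdot S^{-1}v+L(q)-p\cdot q\qquad\text{and}\qquad s=\sum_aq_a .$$

*The unperturbed orbit.* Take $\gamma=0$, $S=3I$ and $p$ uniform. Write $q_a=s/3+\operatorname{Re}(ze^{-2\pi ia/3})$, conjugating $z$ if necessary so that $R$ is multiplication by $i$. Then
$$L-s/3=\log3+\frac{|z|^2}4+\frac{\operatorname{Re}z^3}{24}-\frac{|z|^4}{64}+O(|z|^5),$$
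and (10) reduces to the Hamiltonian equation
$$\ddot z=-z-\bar z^2/4+|z|^2z/8+O(|z|^4).\tag{11}$$
This is an equation of Hénon–Heiles type, whose rotating orbits are classical (see Churchill et al., 1983). We compute the coefficients that we need.

Equation (11) is invariant under conjugation and under rotation by $2\pi/3$. We may therefore seek solutions $z=\sum_{n\equiv1\ (\mathrm{mod}\ 3)}c_ne^{in\Omega t}$ with real $c_n$. In this class, the linearisation at $z=0$, $\Omega=1$ has a one-dimensional kernel, and the corresponding eigenvalue $1-\Omega^2$ crosses zero transversally. Bifurcation from a simple eigenvalue (Crandall and Rabinowitz, 1971) gives a smooth branch of solutions parametrised by $h=c_1$. Comparing coefficients,
$$z=he^{i\Omega t}+\frac{h^2}{12}e^{-2i\Omega t}+O(h^3),\qquad\Omega=1-\frac{h^2}{24}+O(h^3).$$
Let $T=2\pi/\Omega$. Along the branch, $E=\log3+h^2/2+O(h^3)$ and
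$$\omega(h):=\frac{\int_0^T\operatorname{Im}(\bar{\dot z}\,\ddot z)\,dt}{\int_0^T|\dot z|^2\,dt}=\Omega\,\frac{\sum n^3c_n^2}{\sum n^2c_n^2}=1-\frac{h^2}8+O(h^3).\tag{12}$$

To find the Floquet multipliers, make the normal form substitution
$$z=z_++z_-+\tfrac1{12}(\bar z_+^2+\bar z_-^2)-\tfrac12\bar z_+\bar z_-+\text{cubic terms}.$$
Up to terms of degree four, it transforms (11) into
$$\dot z_\pm=\pm i\big(1-|z_\pm|^2/24-|z_\mp|^2/4\big)z_\pm .$$
On our orbit $|z_+|=h+O(h^2)$ and $z_-=O(h^2)$. Its monodromy matrix is thus $I+h^2B+O(h^3)$, where $B$ has eigenvalues $0,0,\pm5\pi i/12$. For small $h>0$, the two non-trivial multipliers are therefore a non-real conjugate pair. Fix such an $h$, and set $\kappa=\omega(h)$.

*The perturbation.* On a cross-section to the orbit use coordinates $(w,E,s)$, with $w\in\mathbb R^2$. Since the non-trivial multipliers differ from one, the family of periodic orbits at $\gamma=0$ continues to nearby $S$ and $p$. Choose $w$ so that this family lies at $w=0$. The return map has the smooth form
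$$(w,E,s)\mapsto\big(G(w,E)+O(\gamma),\ E+\gamma F_1,\ s+\gamma F_2\big),\qquad G(0,E)=0 .$$

From (10),
$$\dot E=3\gamma S^{-1}v\cdot R(\beta-p)-3\kappa\gamma(\beta-p)\cdot Dq,\qquad\dot s=-3\kappa\gamma\,p\cdot q .$$
At the unperturbed parameters $\beta-p=-\ddot q/3$. Integrating over an orbit with $w=0$ gives
$$F_1=\tfrac12(\omega-\kappa)\int_0^T|\dot z|^2\,dt,\qquad F_2=-\kappa Ts .$$
Both vanish on the chosen orbit with $s=0$. Their derivative with respect to $(E,s)$ is diagonal there. By (12), its entries are
$$\nu_1=-\pi h^2/4+O(h^3),\qquad\nu_2=-\kappa T .$$
We may suppose that $h$ was chosen small enough that $-2\kappa T<\nu_1<0$.

Apply the implicit function theorem to the fixed point equation for $w$ together with $F_1=F_2=0$. It gives a periodic orbit for all nearby $(S,p,\gamma)$, with $w=O(\gamma)$. The off-diagonal blocks of the derivative of the return map are $O(\gamma)$. Hence two multipliers are $1+\gamma\{\nu_j+o(1)\}$, for $j=1,2$, as the parameters approach their unperturbed values. The other two remain a non-real conjugate pair.

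The divergence of (10) is $-3\kappa\gamma$. By Liouville's formula, the conjugate pair has squared modulus
$$1-\gamma\{3\kappa T+\nu_1+\nu_2+o(1)\}=1-\gamma\{2\kappa T+\nu_1+o(1)\}.$$
So for small $\theta>0$, all four multipliers lie strictly inside the unit circle.

Fix such a $\theta$, which fixes $\gamma$, $\delta$ and $k$. The attracting hyperbolic periodic orbit of (10) persists in (3) for all small $\tau$. A small compact neighbourhood of it satisfies the hypotheses of Lemma 8, and the result follows with $C_3=2k$. ∎

## 5 Conclusion

Under Boltzmann smoothing, a population playing a potential game does not need to learn values infinitely faster than it adapts. With payoffs in $[-1,1]$ and $\tau\le1$, a limiting ratio of at most $c\tau^2$ gives almost sure convergence to a single Nash distribution, however rarely some actions are played. The constant depends only on the number of actions, and an analogous result holds for individual learners in finite potential games.

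For each $m\ge3$, Theorems 6 and 9 show that the threshold below which convergence is guaranteed in all potential games is of exact order $\tau^2$ as $\tau\to0$. For three-action partnership games, Theorems 6 and 10 place the corresponding threshold between constant multiples of $\tau^2$ and $\tau$. We have not determined its exact order in that smaller class.
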